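# Optimal regret for the armed bandit problem with shared information

Claude

*Autonomous unpublished manuscript*

**Keywords:** Armed bandit problem; Shared information; Minimax regret; Online advertising

**Abstract.** In the armed bandit problem with shared information (AB-SI), the arms form $K$ clusters, and each pull yields an observation that evaluates every arm of the same cluster. He, Chen, Wang and Liu proved a regret bound of $O(T^{2/3}(d\ln T)^{1/3})$ for reward classes of pseudo dimension $d$. We show that the optimal rate for dimensions $d_1,\dots,d_K$ is $\Theta(\sqrt{T\sum_k d_k})$, and that it is attained without knowing the dimensions. We then go beyond this worst case. For arbitrary reward classes with click feedback, one-cluster problems determine the minimax regret up to a universal factor and an additive $O(\sqrt{KT})$. It follows that a competing cluster costs at most the geometric mean of the difficulty of learning it and the difficulty of estimating its value. For classification rewards of VC dimension $d$ and long horizons, the minimax regret lies between the orders $\sqrt{dT(1+K/\sqrt{\ln d})}$ and $\sqrt{KdT}$, and both ends are attained.

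## 1. Introduction

A search engine that sells ad slots by auction must choose the quality score function that ranks and prices the ads. It has to do so while still learning how users click. He, Chen, Wang and Liu [1] modelled this task as the AB-SI problem: score functions are arms, and those that display the same list share their click data.

The main theorem of [1] bounds the regret by $O(T^{2/3}(d\ln T)^{1/3})$ when every cluster has pseudo dimension at most $d$. It treats $K$ and the gap $\Delta$ between clusters as constants, and its proof contains a further term of order $Kd\ln T/\Delta$. Lower bounds and optimization error were left open.

We improve this theorem in three steps.

1. **The optimal bound under the same assumption.** A simple index algorithm has regret $O(\sqrt{T\sum_kd_k})$, with no logarithm and no dependence on gaps. It tolerates optimization error, and we prove a matching lower bound (Theorem 1).
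2. **The optimal bound for given reward classes.** A second algorithm is minimax optimal for each fixed family of reward classes with click feedback, up to a universal factor and an additive $O(\sqrt{KT})$. No dimension assumption is needed (Theorem 2).
3. **Explicit rates below the worst case.** Theorem 3 gives the geometric-mean bound. Theorem 4 determines how far below $\sqrt{KdT}$ the regret can fall for classification rewards.

### 1.1. Related work

The closest later work concerns finite clusters. Chen, He and Zhang [2] proved that groups of sizes $m_k$ with unrestricted rewards have minimax regret $\Theta(\sqrt{T\sum_k\ln(m_k+1)})$. Eldowa et al. [3] obtained related bounds for feedback graphs. Both papers allow adversarial rewards, which we do not. Passing to infinite classes through a sampled cover, as in [4], introduces a logarithm of $T$. A class of $m$ functions has pseudo dimension at most $\log_2m$, so Theorem 1 contains the rate of [2] in the i.i.d. setting. Theorem 4 gives classes on which we beat that rate by an unbounded factor.

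A second line of work concerns index policies. Our first algorithm uses the MOSS bonus of Audibert and Bubeck [5], analysed as in [6]. Our second compares each cluster with a known payoff that is gradually lowered. This idea comes from Gittins' Bayesian index theorem and Weber's proof of it [7]. The trade-off defining our one-cluster cost is of the kind studied by Lattimore [8] for ordinary arms. Making a surviving candidate harder to discard also appears in [9]. The additional difficulty here is that we must choose arms inside a cluster before knowing which payoff it competes against.

Finally, it is known that estimating an optimal value can be easier than learning [10,11]. Section 5 uses results of Jiao, Han and Weissman [11] and Cai and Low [12]. It also adapts the moment matching and Fourier methods of Lepski, Nemirovski and Spokoiny [13].

## 2. Motivations

In a generalized second price auction, a score function determines a displayed list and a vector of per-click prices. Users see only the list. One click vector therefore reveals the revenue of every score function producing that list.

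Two observations guide our algorithms. First, the best empirical revenue of a cluster is already biased upwards, so optimism needs no bonus for the complexity of the cluster. Second, the engine needs good prices only for the list it finally adopts. For every other list, it only needs evidence that the list can be dropped. What matters is the revenue lost while collecting that evidence, and the next section defines this quantity.

## 3. An online learning framework

### 3.1. Armed bandit problem with shared information

Let $T>K\ge2$. Cluster $k$ has an arm set $\mathcal F_k$, an information space $\mathcal Y_k$ and a known reward function $r_k:\mathcal F_k\times\mathcal Y_k\to[0,1]$. Its unknown law $P_k$ lies in a known set $\mathcal P_k$, which by default contains all laws. Pulling $f\in\mathcal F_k$ reveals a fresh $Y\sim P_k$ and earns $r_k(f,Y)$. We regard each cluster's observations as an i.i.d. sequence drawn in advance, and we make the usual measurability assumptions on suprema.

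Write $R(f)=E\,r_k(f,Y)$. The *value* of cluster $k$ is $v_k=v_k(P_k)=\sup_{f\in\mathcal F_k}R(f)$. Let $k^*$ be a cluster of largest value $v^*$. The regret and the minimax regret are
$$\mathrm{Regret}=E\sum_{t=1}^T\big(v^*-R(f_t)\big),\qquad V_T=\inf_{\text{algorithms}}\ \sup_{P_1,\dots,P_K}\mathrm{Regret}.$$
Algorithms may randomize. The letters $C,c$ denote positive universal constants that may change between occurrences.

In the *one-cluster problem* $(k,\theta)$, a policy $\pi$ pulls arms $g_1,\dots,g_\tau$ of cluster $k$ and retires at a stopping time $0\le\tau\le T$. It then earns a known payoff $\theta$ in each remaining round. Its regret is
$$\mathrm{Reg}_\theta(\pi,P)=T\max\{v_k(P),\theta\}-E\Big[\sum_{n\le\tau}R(g_n)+(T-\tau)\theta\Big].$$
Define the *cost of dropping* the cluster by
$$c_k(\theta,B)=\inf\Big\{\sup_{P:\,v_k(P)\le\theta}\mathrm{Reg}_\theta(\pi,P)\ :\ \sup_{P}\mathrm{Reg}_\theta(\pi,P)\le B\Big\},$$
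where $P$ ranges over $\mathcal P_k$, $\inf\emptyset=\infty$ and $\sup\emptyset=0$. This cost is nonincreasing in $B$.

Let $\bar v_k=\sup_Pv_k(P)$. Number the clusters so that $\bar v_1\ge\bar v_2\ge\cdots$, and put $\beta=\bar v_2$. Our complexity measure is
$$B_T=\inf\Big\{B>0:\ \sum_kc_k(\theta,B)\le B\ \text{ for all }\theta\in[0,\beta]\Big\}.$$

### 3.2. The algorithms

Let $\hat R_{k,n}$ be the empirical reward on the first $n$ observations of cluster $k$. Let $\hat f_{k,n}$ maximize it up to an error $\xi\ge0$. Put $b_n=\sqrt{\ln_+(T/(Kn))/n}$, where $\ln_+=\max\{\ln,0\}$.

> **Algorithm 1.** Sample every cluster once. Afterwards, if cluster $k$ has $n_k$ observations, choose the $k$ maximizing $\hat R_{k,n_k}(\hat f_{k,n_k})+b_{n_k}$ and pull $\hat f_{k,n_k}$.

The second algorithm takes a number $B>\max\{B_T,\sqrt{KT}\}$. Set $\varepsilon=100B/T$. We assume $\varepsilon\le1$, since otherwise every algorithm has regret at most $100B$. The *levels* are $\beta,\beta-\varepsilon,\beta-2\varepsilon,\dots$, ending with the first negative one, called the *floor*.

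For $\theta\in[0,\beta]$ let $\kappa_{k,\theta}=c_k(\theta,B)+B/K$. Then
$$\sum_k\kappa_{k,\theta}\le2B,\qquad \kappa_{k,\theta}\ge1/\varepsilon.\tag{1}$$
Choose a policy $\pi_{k,\theta}$ whose regret is always at most $B$, and at most $\kappa_{k,\theta}$ when $v_k\le\theta$. From these policies we build four objects.

**Learner.** The learner of cluster $k$ is $\pi_{k,0}$, continued with a fixed arm after retirement. Its regret against $v_k$ over $T$ pulls is at most $B$.

**Trial.** A trial at $(k,\theta)$ simulates a fresh copy of $\pi_{k,\theta}$. It ends *positively* once it has read $\ell=\lceil20\kappa_{k,\theta}/\varepsilon\rceil$ observations, or once its observed deficit $\sum_n(\theta-r_k(g_n,Y_n))$ reaches $20\kappa_{k,\theta}$. It ends *negatively* if the policy retires before that.

**Rule.** The rule $(k,\theta)$ runs trials one after another on successive observations. Stage $s=1,2,\dots$ consists of $m_s=64^s$ trials. The rule stops after the first stage in which the fraction of negative trials is at least $\rho_s=\frac12-2^{-s-1}$. Let $\sigma_{k,\theta}\in\{0,1,\dots,\infty\}$ be the number of observations it reads. Before each observation, it *proposes* the arm chosen by its current trial. The floor rule never stops. The floor rule and all stopped rules propose a fixed arm.

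**Index.** The index $U_{k,n}$ is the highest level $\theta$ such that $\sigma_{k,\theta'}>n$ for all levels $\theta'\le\theta$. It is nonincreasing in $n$.

> **Algorithm 2.** Repeat the following step $\lceil T/3\rceil$ times, truncating at round $T$.
>
> 1. Choose the cluster $k$ with the largest $U_{k,n_k}$, where $n_k$ counts its previous steps. Break ties towards smaller $k$.
> 2. Select one of the proposals of its learner and rules by exponential weights.
> 3. Pull that arm three times. Give the first observation to all rules of the cluster, the second to its learner, and the third to the exponential weights.
>
> The weights of cluster $k$ restart at its steps $2^i$, $i\ge0$, with learning rate $2^{-i/2}$. The initial weight is $1$ for the learner and $(1+h)^{-2}$ for the rule at level $U_{k,2^i-1}-h\varepsilon$, $h\ge0$.

## 4. Regret analysis

### 4.1. Reward classes of finite pseudo dimension

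**Theorem 1.** Suppose that $\{r_k(f,\cdot):f\in\mathcal F_k\}$ has pseudo dimension at most $d_k$, a positive integer. Let $D=\sum_kd_k$.

(a) Algorithm 1 has regret at most $C\sqrt{DT}+\xi T$.

(b) If $\xi=0$, its regret is also at most $C\big(\sqrt{D_*T}+(D+K\ln T)/\Delta\big)$. Here $D_*$ sums $d_k$ over the optimal clusters, and $\Delta$ is the smallest positive gap $v^*-v_k$, or $\infty$ if there is none.

(c) For all $d_1,\dots,d_K$ there are such classes with $V_T\ge c\sqrt{DT}$ for every $T\ge D$.

The upper bounds rest on one lemma. Write $[X]_x=X\mathbf 1\{X\ge x\}$ and
$$G_{k,n}=\sup_{f\in\mathcal F_k}|\hat R_{k,n}(f)-R(f)|,\qquad Z=\max_{n\le T}\Big(v^*-\sup_{f\in\mathcal F_{k^*}}\hat R_{k^*,n}(f)-b_n\Big)_+ .$$

**Lemma 1.** We have $EG_{k,n}\le C\sqrt{d_k/n}$ and $\sum_nb_n\le C\sqrt{T/K}$. For every $x>0$,
$$E[Z]_x\le\frac{8K}{Tx},\qquad\sum_nE[G_{k,n}]_x\le\frac{Cd_k}{x},\qquad\sum_n[b_n]_x\le\frac{2\ln T}{x}.$$

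**Proof.** The bound on $EG_{k,n}$ is the standard chaining bound [14, Theorems 2.6.7 and 2.14.1]. With McDiarmid's inequality it gives $EG_{k,n}^4\le Cd_k^2/n^2$. To bound the sum, use $[G]_x\le G$ for $n\le d_k/x^2$ and $[G]_x\le G^4/x^3$ for larger $n$.

For averages $\hat\mu_n$ of independent centred 1-subgaussian variables and $\delta\in(0,1)$, Lemma 9.3 of [6] states that
$$P\Big(\exists n:\ \hat\mu_n+\sqrt{(4/n)\ln_+(1/(n\delta))}+x\le0\Big)\le15\delta/x^2.$$
Apply it with $\delta=K/T$ to twice the centred rewards of an arm $f\in\mathcal F_{k^*}$, and let $R(f)\uparrow v^*$. This gives $P(Z\ge x)\le4K/(Tx^2)$, and integration bounds $E[Z]_x$.

Finally, $\sum_nb_n\le\sqrt{T/K}\int_0^1\sqrt{\ln(1/u)/u}\,du$. The bound on $\sum_n[b_n]_x$ follows from $b_n\le\sqrt{\ln T/n}$. □

**Proof of Theorem 1.** The initial rounds cost at most $K$. Afterwards the chosen cluster has index at least $v^*-Z-\xi$. Hence, whenever $\hat f_{k,n}$ is pulled,
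$$v^*-R(\hat f_{k,n})\le\xi+Z+G_{k,n}+b_n.\tag{2}$$
Each pair $(k,n)$ occurs at most once.

For (a), apply $X\le x+[X]_x$ to $Z$ and $G_{k,n}$ with $x=\sqrt{D/T}$, and sum using Lemma 1.

For (b), a pull in a suboptimal cluster has regret at least $\Delta$. By (2), its regret is at most $3([Z]_x+[G_{k,n}]_x+[b_n]_x)$ with $x=\Delta/3$, and Lemma 1 applies. A pull in an optimal cluster has regret at most $2G_{k,n}$. We sum these as in (a), with $x=\sqrt{D_*/T}$.

For (c), give cluster $k$ exactly $2^{d_k}$ arms, and let its observation be the binary vector of their rewards. Under the null instance all coordinates are independent fair coins. Some cluster $k$ then has expected number of pulls $E_0N_k\le Td_k/D$. Put
$$m=2^{d_k},\qquad n=\lfloor2Td_k/D\rfloor,\qquad\gamma^2=D/(200T).$$
Under the null, $N_k\le n$ with probability at least $1/2$.

In alternative $i$, arm $i$ of this cluster has mean $(1+\gamma)/2$. Let $L_i$ be the likelihood ratio of the cluster's first $n$ observations. Under the null, the $L_i$ are independent, with mean $1$ and second moment $(1+\gamma^2)^n\le\exp(d_k/100)$. Split them into two equal halves with sums $S_1,S_2$. By Chebyshev's inequality, each sum is below $m/4$ with probability at most $8(\exp(d_k/100)-1)/2^{d_k}\le0.05$.

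Let $A_i$ be the event that $N_k\le n$ and arm $i$ is pulled at most $T/2$ times. It does not depend on the cluster's later observations. At most one arm is pulled more than $T/2$ times, so
$$\sum_i\Pr\nolimits_i(A_i)=E_0\sum_iL_i\mathbf 1_{A_i}\ge E_0\big[\mathbf 1\{N_k\le n\}\min(S_1,S_2)\big]\ge m/10.$$
Some alternative therefore has regret at least $\gamma T/40$. □

### 4.2. Arbitrary reward classes

**Theorem 2.** (a) In every AB-SI problem, Algorithm 2 has regret at most $CB$. Hence
$$V_T\le C\big(B_T+\sqrt{KT}\big).$$
(b) If every $\mathcal Y_k$ is finite and $\{v_k(P):P\in\mathcal P_k\}=[0,\bar v_k]$, then $V_T\ge B_T/2$.

The hypotheses of (b) hold in the auction model with unrestricted click laws. There are finitely many click vectors, no clicks means no revenue, and the value is continuous in the law. If each cluster also has an arm and an outcome with reward $1$, the problem contains the $K$-armed Bernoulli bandit. Then $V_T\ge c\sqrt{KT}$ [6], and so $V_T=\Theta(B_T+\sqrt{KT})$.

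We need two lemmas. The first shows that a rule rarely drops a good cluster, and that runs which end by dropping a cluster are cheap. The second extracts one-cluster policies from any algorithm.

**Lemma 2.** Fix a cluster of value $v$ and a nonnegative level $\theta$. Let $\sigma$, $\kappa$ and the proposals $g_n$ be those of its rule. Put $\psi=(1+(v-\theta)_+/\varepsilon)^{-8}$.

(i) $P(\sigma<\infty)\le C\psi$.

(ii) If $v\le\theta-\varepsilon$, then $\sigma<\infty$ almost surely.

(iii) For every $u\ge v$,
$$E\Big[\mathbf 1\{\sigma<\infty\}\sum_{n\le\sigma}(u-R(g_n))\Big]\le C\kappa\Big(1+\frac{(u-\theta)_+}{\varepsilon}\Big)\psi .$$

**Proof.** Imagine that trials continue after the rule stops. Their records are i.i.d. Let $p$ be the probability that a trial is negative. By (1), $\ell\le21\kappa/\varepsilon\le\min\{T/2,21\kappa^2\}$.

If $v>\theta$, retiring before time $\ell$ costs the policy at least $(v-\theta)T/2$. Thus $p\le\varepsilon/(v-\theta)$. So $p^8\le C\psi$ for every $v$.

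Suppose $v\le\theta-\varepsilon$. The policy's sum $\sum_{n\le\tau}(\theta-R(g_n))$ has terms at least $\varepsilon$ and expectation at most $\kappa$. In a positive trial, either this sum reaches $10\kappa$, or the martingale $\sum_n(R(g_n)-r_k(g_n,Y_n))$ reaches $10\kappa$ within $\ell$ steps. Markov's and Kolmogorov's inequalities give
$$1-p\le\frac1{10}+\frac{\ell}{400\kappa^2}<\frac14.$$
Each stage therefore meets the stopping condition with probability at least $1/2$, independently. This proves (ii).

Let $X\ge0$ be the sum of $u-R(g_n)$ over one trial. The observed deficit at the end of a trial is at most $20\kappa+1$. By optional stopping, for every law,
$$EX\le21\kappa\big(1+(u-\theta)_+/\varepsilon\big).\tag{3}$$

Let $S$ be the stage at which the rule stops. We claim that there are numbers $q_s$ such that, for each fixed trial,
$$P(S=s\mid\text{record of that trial})\le q_s,\qquad\sum_sm_sq_s\le Cp^8.\tag{4}$$

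Suppose first that $p\le1/512$. Stopping at stage $s$ requires at least $m_s/4-1\ge m_s/8$ negative trials in that stage other than the fixed one. So we may take
$$q_s=2^{m_s}p^{m_s/8}\le(512p)^8\,2^{-m_s/8}.$$

Suppose instead that $p>1/512$, and take $q_1=1$. For $s\ge2$, the event $S=s$ requires a negative fraction below $\rho_{s-1}$ in stage $s-1$, and at least $\rho_{s-1}+2^{-s-1}$ in stage $s$. Replace the fixed trial by an independent copy. This moves each of the two fractions by at most $64^{1-s}$. One of the resulting fractions must then differ from $p$ by at least $2^{-s-2}-64^{1-s}\ge2^{-s-3}$. By Hoeffding's inequality we may take $q_s=4\exp(-16^s/2048)$. This proves (4).

Averaging and summing (4) gives (i). Stages $1,\dots,s$ contain at most $2m_s$ trials, so the left side of (iii) is at most $\sum_s2m_sq_s\,EX$. Now apply (3) and (4). □

**Lemma 3.** Suppose that every $\mathcal Y_k$ is finite, every cluster has a law of value at most $\theta$, and two clusters have laws of value exactly $\theta$. Then $\sum_kc_k(\theta,V)\le2V$ for every $V>V_T$.

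**Proof.** Take an algorithm whose regret is always at most $V$. Fix a law of value $\theta$ for one of the two clusters, say $k_0$.

Consider a game whose players are the other clusters. Player $k$ chooses a law of value at most $\theta$. Its payoff $u_k$ is the expected regret incurred in the rounds spent in cluster $k$. Always $\sum_ku_k\le V$.

The payoffs are Lipschitz in total variation, and the strategy sets are totally bounded. Fix $\eta>0$ and apply Nash's theorem to sufficiently fine finite subsets. We obtain independent mixed strategies $\nu_k$ such that $u_k(P,\nu_{-k})\le u_k(\nu)+\eta$ for every strategy $P$ of every player $k$.

Now define a policy for $(k,\theta)$. It draws the other players' laws from $\nu_{-k}$ and runs the algorithm, simulating all clusters except $k$. It retires when the simulation ends. For any $P\in\mathcal P_k$, the simulated optimal value is $\max\{v_k(P),\theta\}$, and every arm outside cluster $k$ has mean at most $\theta$. The policy's regret is therefore at most $V$. When $v_k(P)\le\theta$, it equals $u_k(P,\nu_{-k})$.

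Letting $\eta\to0$ gives $\sum_{k\ne k_0}c_k(\theta,V)\le V$. Add this inequality for the two choices of $k_0$. □

**Proof of Theorem 2.** Part (b) follows from Lemma 3, applied to each $\theta\in[0,\beta]$, because $c_k(\theta,2V)\le c_k(\theta,V)$.

For (a), we count one pull per step, which loses a factor of $3$. Let $N_k$ be the number of steps in cluster $k$. Let $\theta_0$ be the point of $\beta+\varepsilon\mathbb Z$ in $[v^*+\varepsilon,v^*+2\varepsilon)$, and put $\theta_j=\theta_0-j\varepsilon$.

*Step 1: how low the indices go.* Let $J$ be the largest $j\ge0$ such that $\theta_j$ is a level and $\sigma_{k^*,\theta_j}<\infty$. Put $J=0$ if there is none. By Lemma 2(i) and a union bound,
$$P(J\ge j)\le C(1+j)^{-7}.\tag{5}$$

Whenever a cluster $k\ne k^*$ is chosen, its index is at least $\theta_{J+1}$. Indeed, if the index of $k^*$ is below $\beta$, then the rule one level above it has stopped, so that index is at least $\theta_{J+1}$. If it equals $\beta$, the tie rule forces $k^*\ge2$. Then $v^*\le\beta$, and so $\beta\ge\theta_1$.

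*Step 2: a comparator for each visited cluster.* Let $u_k=U_{k,N_k-1}$ be its index at its last step. Call the cluster *settled* if $u_k=\lim_nU_{k,n}$. A cluster chosen at its limiting index is chosen at all later steps, so at most one cluster is settled.

For $k^*$ and for the settled cluster, the comparator is the learner. A settled cluster $k\ne k^*$ has $v_k>u_k-\varepsilon$, by Lemma 2(ii) or because $u_k$ is the floor. Step 1 then gives $v^*-v_k\le(J+1)\varepsilon$. The identity of the settled cluster depends only on the rules, so it is independent of the learners. These comparators thus have total expected regret at most
$$2B+T\varepsilon E(J+1)\le CB.$$

Call the remaining visited clusters *dropped*. For a dropped cluster, let $j_k$ be the least $j\ge0$ such that $\theta_j\le u_k$ is a level with $\sigma_{k,\theta_j}<\infty$. It exists by Lemma 2(ii) if $u_k\ge\theta_0$, and otherwise because the cluster is not settled. The comparator is the rule at $\theta_{j_k}$. By the definition of the index, $\sigma_{k,\theta_{j_k}}\ge N_k$. Put
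$$X_{k,j}=\mathbf 1\{\sigma_{k,\theta_j}<\infty\}\sum_{n\le\sigma_{k,\theta_j}}\big(\theta_0-R(g_n)\big),$$
where $g_n$ are the proposals of the rule $(k,\theta_j)$. Both the comparator's regret and $\varepsilon N_k$ are at most $X_{k,j_k}$.

*Step 3: the cost of the dropped clusters.* We claim that
$$E\big[\mathbf 1\{k\text{ dropped},\,j_k=j\}X_{k,j}\big]\le C\kappa_{k,\theta_j}(1+j)^{-6}.\tag{6}$$
If $j<4$ or $v_k\ge\theta_0-j\varepsilon/2$, this follows from Lemma 2(iii) with $u=\theta_0$.

Otherwise let $i=\lfloor j/2\rfloor-1$, so that $v_k\le\theta_i-\varepsilon$. If $\theta_i\le u_k$, Lemma 2(ii) would give $j_k\le i<j$. Hence $j_k=j$ forces $u_k<\theta_i$, and then $J\ge i$ by Step 1. Since $k\ne k^*$, the variables $J$ and $X_{k,j}$ are independent. Lemma 2(iii) gives $EX_{k,j}\le C\kappa_{k,\theta_j}(1+j)$, and (5) completes the proof of (6).

Summing with (1),
$$E\sum_{k\text{ dropped}}(1+j_k)X_{k,j_k}\le CB.\tag{7}$$

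*Step 4: the cost of following the comparators.* Over $m$ rounds, exponential weights with rate $\eta$ loses at most $\ln(1/w)/\eta+\eta m/8$ against an expert of normalized initial weight $w$ [15, Chapter 2].

Condition on the observations and random choices of all rules and learners. This fixes the schedule, the proposals and the comparators. The third observations remain i.i.d., so the bound carries over to expected rewards. Set $j_k=0$ when the comparator is the learner. The additional regret in cluster $k$ is then at most
$$C\sum_{i:\,2^i\le N_k}2^{i/2}\Big[1+\ln(1+j_k)+\ln\Big(1+\frac{(U_{k,2^i-1}-\theta_0)_+}{\varepsilon}\Big)\Big].$$

The first term sums to at most $C\sum_k\sqrt{N_k}\le C\sqrt{KT}$.

For the second, use $\sqrt{N_k}\ln(1+j_k)\le\sqrt{N_kj_k}\le j_k\varepsilon N_k+1/\varepsilon$. By (7) and $K/\varepsilon\le B$, its expected total is at most $CB$.

For the third, an integer $x\ge0$ satisfies $\ln(1+x)\le\#\{l\ge0:2^l\le x\}$. Also, $U_{k,2^i-1}\ge\theta$ implies $\sigma_{k,\theta}\ge2^i$. The total is therefore at most $C\sum_l\sum_k\sqrt{\sigma_{k,\theta_0+2^l\varepsilon}}$, where $l$ runs over the values for which $\theta_0+2^l\varepsilon$ is a level. Lemma 2(ii) and (iii), with $u$ equal to that level, give $\sum_kE\sigma_{k,\theta_0+2^l\varepsilon}\le CB/(2^l\varepsilon)$. By Cauchy–Schwarz, the expected total is at most $C\sum_l2^{-l/2}\sqrt{KT}$.

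Every contribution is $O(B)$, which proves (a). □

### 4.3. Learning a cluster versus estimating its value

**Theorem 3.** Suppose that for each $k$ and $n$ there are procedures which, from $n$ observations, produce an arm $\hat f$ and a number $\hat v$ such that, for all $P\in\mathcal P_k$,
$$E[v_k-R(\hat f)]\le\sqrt{a_k/n},\qquad E|\hat v-v_k|\le\sqrt{e_k/n},$$
where $1\le e_k\le a_k$. Then
$$V_T\le C\sqrt{T\Big(\max_ka_k+\sum_k\sqrt{a_ke_k}\Big)}.$$

Pseudo dimension $d_k$ always permits $a_k=e_k=Cd_k$. The bound improves on Theorem 1 when values are easier to estimate. The proof uses the following one-cluster policy.

**Lemma 4.** For all $k$, $\theta\in[0,1]$ and $\epsilon\in(0,1]$, some policy for $(k,\theta)$ has regret at most $C(\epsilon T+\sqrt{a_kT})$ always, and at most $C\sqrt{a_ke_k}/\epsilon$ when $v_k\le\theta$.

**Proof.** We omit the subscript $k$. Pull the arm learned from the even-numbered observations so far, and decide when to retire from the odd-numbered ones. By independence, the regret is at most
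$$C\sqrt{aE\tau}+(\theta-v)_+E\tau+(v-\theta)_+T\,P(\tau<T).\tag{8}$$

Put $\alpha_j=2^{-j}\epsilon$. Run stages indexed by the integers $j$ with $\alpha_j\le1$, in increasing order. Stage $j$ takes the median $\tilde v_j$ of $2|j|+1$ value estimates, each from $\lceil64^2e/\alpha_j^2\rceil$ fresh observations. Markov's inequality and a union bound over majorities give
$$P(|\tilde v_j-v|\ge x\alpha_j)\le(16x)^{-|j|-1}\qquad(x\ge1).$$
Retire as soon as $\tilde v_j+\alpha_j\le\theta+2\epsilon$, or at time $T$.

If $g=v-\theta\ge4\epsilon$, take $x=1+g/(2\alpha_j)$. Then $P(\tau<T)\le\sum_j16^{-|j|}\,2\alpha_j/g\le C\epsilon/g$. So the last term of (8) is at most $C\epsilon T$ in all cases.

If $g=\theta-v\ge0$, let $j_0\le0$ be the first stage with $\alpha_j\le\epsilon+g/2$. Then $g\le4\alpha_{j_0}$. Every stage from $j_0$ on retires with probability at least $15/16$, independently. Summing the stage lengths gives
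$$E\tau\le Ce(|j_0|+1)4^{j_0}/\epsilon^2.$$
Hence $E\tau\le Ce/\epsilon^2$ and $gE\tau\le Ce/\epsilon$. As $e\le a$, (8) gives the second bound of the lemma.

If $\epsilon\ge\sqrt{e/T}$, then $e/\epsilon\le\sqrt{aT}$, so (8) also gives the first bound. If $\epsilon<\sqrt{e/T}\le1$, use the policy with parameter $\sqrt{e/T}$, which satisfies both bounds. If $e>T$, retire at once. □

**Proof of Theorem 3.** Let $H=\sum_k\sqrt{a_ke_k}\ge K$. The claim is trivial if $H>T$. Otherwise Lemma 4 with $\epsilon=\sqrt{H/T}$ gives $B_T\le C(\sqrt{HT}+\sqrt{T\max_ka_k})$. Apply Theorem 2(a). □

## 5. Results for classification rewards

In a *classification cluster*, arms are functions $f:\mathcal X_k\to\{\pm1\}$. An observation is a pair $(x,y)$ with an arbitrary law, and the reward is $\mathbf 1\{f(x)=y\}$. The pseudo dimension of the reward class equals the VC dimension of $\mathcal F_k$. A *table cluster* consists of all functions on $d$ points.

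**Theorem 4.** There is a universal $d_0$ such that the following holds for $d\ge d_0$ and $T\ge Kd\ln^2d$. Any $K$ classification clusters of VC dimension $d$ satisfy
$$c\sqrt{dT\Big(1+\frac K{\sqrt{\ln d}}\Big)}\le V_T\le C\sqrt{KdT}.$$
Up to universal factors, table clusters attain the left side. Clusters consisting of the coordinate functions on $\{\pm1\}^{2^d}$ attain the right side.

We first bound the difficulty of estimating the value of a table cluster.

**Lemma 5.** For a table cluster with $d\ge d_0$ and every $n$, there is an estimator with $E|\hat v-v|\le C\sqrt{d/(n\ln d)}$.

**Proof.** Write $p_i^\pm=P(x=i,y=\pm1)$, so that $v=\frac12+\frac12\sum_i|p_i^+-p_i^-|$. We clip all estimates to $[0,1]$. It suffices to use two independent samples of Poisson$(n)$ size, since they can be drawn from $4n$ observations except with probability at most $1/(2n)$.

For $n\le d/\ln d$ the claim is trivial.

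For $d/\ln d<n\le d^2$ we use [11, Section III]. Given such samples from unknown laws $P,Q$ on $S$ symbols, with $n\ge cS/\ln S$ and $\ln n\le C\ln S$, it estimates $\|P-Q\|_1$ with mean squared error $O(S/(n\ln n))$. Take $S=2d$, and obtain $Q$ by flipping the labels of the second sample. Then $v=\frac12+\frac14\|P-Q\|_1$.

Now let $n>d^2$. Put $x_i=n(p_i^+-p_i^-)$ and $s_i=n(p_i^++p_i^-)$. Let $\hat s_i$ count point $i$ in the first sample, and set
$$\bar s_i=2\hat s_i+2n/d,\qquad\Omega_i^2=\ln d/(2\bar s_i).$$
By the Poisson lower tail bound, $s_i\le\bar s_i$ for all $i$, except with probability at most $d\exp(-n/(4d))\le C/\sqrt n$. Condition on a first sample with this property.

With $A_i^\pm$ the counts in the second sample, define
$$W_i(\omega)=(1+\mathrm i\omega)^{A_i^+}(1-\mathrm i\omega)^{A_i^-},\qquad\hat x_i=\frac2\pi\int_0^{\Omega_i}\frac{1-\operatorname{Re}W_i(\omega)}{\omega^2}\,d\omega.$$
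The integrand is bounded in absolute value by $(1+\Omega_i)^{A_i^++A_i^-}/\Omega_i^2$, which has all moments. The Poisson generating function gives
$$EW_i(\omega)=\exp(\mathrm i\omega x_i),\qquad EW_i(\omega)\overline{W_i(\omega')}=\exp\big(\mathrm i(\omega-\omega')x_i+s_i\omega\omega'\big).$$
Since $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\omega^{-2}d\omega$, the bias of $\hat x_i$ as an estimate of $|x_i|$ is at most $2/\Omega_i$.

For the variance, remove $|\omega|<\eta$, expand $\exp(s_i\omega\omega')-1$, and let $\eta\to0$:
$$\operatorname{Var}\hat x_i=\lim_{\eta\to0}\sum_{j\ge1}\frac{s_i^j}{j!}\Big|\frac1\pi\int_{\eta\le|\omega|\le\Omega_i}\omega^{j-2}\exp(\mathrm i\omega x_i)\,d\omega\Big|^2 .$$
Each modulus is at most $2\Omega_i^{j-1}$. For $j=1$ this is the boundedness of the sine integral. Thus $\operatorname{Var}\hat x_i\le4s_i\exp(s_i\Omega_i^2)\le4s_i\sqrt d$.

The $\hat x_i$ are conditionally independent, and $E\sum_i\bar s_i=4n$. By Cauchy–Schwarz, $\hat v=\frac12+\frac1{2n}\sum_i\hat x_i$ has expected error at most $C\sqrt{d/(n\ln d)}+Cd^{1/4}/\sqrt n$, which suffices. □

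**Proof of Theorem 4.** The upper bound is Theorem 1(a). Coordinate classes with all labels $+1$ contain the instances of Theorem 1(c). For tables, apply Theorem 3 with $a_k=Cd$ and $e_k=Cd/\ln d$, using Lemmas 1 and 5. It remains to prove the general lower bound. Below, $o(1)$ refers to $d\to\infty$, uniformly in $K$ and $T$.

*Construction.* Let $m=\lfloor d/2\rfloor$. Restrict every cluster to laws on $2m$ shattered points, which can only decrease $V_T$. Every $\theta\in[\frac12,1]$ is then a possible value, so Lemma 3 applies to it. If $x$ is uniform and $z_i=E[y\mid x=i]$, then
$$R(f)=\frac12+\frac1{4m}\sum_iz_if(i),\qquad v=\frac12+\frac1{4m}\sum_i|z_i|.$$
Set
$$L=4\lceil\log_2m\rceil,\quad w=\Big\lfloor\frac T{Km\sqrt L}\Big\rfloor,\quad n=mw,\quad\lambda=\frac1{5\sqrt w},\quad M=\sqrt{\frac L{6w}}.$$
Then $w\ge c\ln^{3/2}d$, $M\le1$ and $n\le T/2$.

By [12, Lemma 1] and Bernstein's approximation bound quoted there, there are laws $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $L$ and $\int|t|\,d\mu_1-\int|t|\,d\mu_0\ge c/L$. In prior $h\in\{0,1\}$, the $z_i$ are independent. On the first $m$ points they are uniform on $\{\pm\lambda\}$. On the others, $z_i/M\sim\mu_h$.

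The prior means of $v$ differ by $4\gamma$, where $\gamma\ge cM/L$. The standard deviations are at most $M/\sqrt m=o(\gamma)$. Let $\theta$ be $\gamma$ plus the mean under prior $0$. With probability $1-o(1)$, we have $v\le\theta$ under prior $0$ and $v\ge\theta+2\gamma$ under prior $1$.

*The priors are hard to distinguish.* Relative to fair signs, $w$ labels with bias $z$ have density $\prod_t(1+zy_t)$. By Parseval's identity, the squared $L_2$ distance between the two mixed densities at one of the last $m$ points is at most
$$4\sum_{j>L}\binom wjM^{2j}\le4\sum_{j>L}(3wM^2/j)^j\le4\cdot2^{-L}.$$
Each point appears more than $w$ times among $n$ observations with probability at most $\exp(-w/6)$. The two laws of the first $n$ observations therefore have total variation distance at most $m2^{-L/2}+m\exp(-w/6)=o(1)$.

*The first $n$ pulls are costly.* Changing the sign of $z_i$ for one $i\le m$ changes the law of $n$ observations by at most $2w\lambda^2$ in relative entropy. By Pinsker's inequality, every guess of this sign is wrong with probability at least $0.4$.

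Extend a policy arbitrarily after retirement. Let $F$ be the fraction of pairs $t\le n$, $i\le m$ with $g_t(i)\ne\operatorname{sign}z_i$. Then
$$EF\ge0.4,\qquad\sum_{t\le n}(v-R(g_t))\ge n\lambda F/2.\tag{9}$$

*Conclusion.* Let $V>V_T$, and suppose $V\le\gamma T/10$. Consider any policy for $(k,\theta)$ whose regret is always at most $V$. Retiring before time $n$ when $v\ge\theta+2\gamma$ costs at least $\gamma T$. So under prior $1$, $P(\tau<n)\le0.1+o(1)$. Under prior $0$, it follows that $P(\tau\ge n,\ v\le\theta)\ge0.8$.

By (9), the expectation of $F$ restricted to this event is at least $0.2$. Hence $c_k(\theta,V)\ge n\lambda/10$ for every $k$, and Lemma 3 gives $V\ge Km\sqrt w/100$. Therefore
$$V_T\ge\min\Big\{\frac{\gamma T}{10},\frac{Km\sqrt w}{100}\Big\}\ge\frac{c\sqrt{KdT}}{(\ln d)^{1/4}}.$$

Finally, give the first $m$ points of one cluster independent random biases $\pm\frac15\sqrt{m/T}$, and set all other biases in all clusters to zero. A pull in another cluster reveals nothing about these signs and earns as much as a random guess of them. The argument for (9), with $n=T$, gives $V_T\ge c\sqrt{dT}$. The two lower bounds together prove the theorem. □

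## 6. Conclusion and future work

Under the assumption of [1], the optimal regret for AB-SI is $\Theta(\sqrt{T\sum_kd_k})$. For given reward classes the regret can be smaller, and it is governed by the cost of dropping each cluster. For classification rewards, the largest possible saving is a factor of order $(\ln d)^{1/4}$.

Three questions remain. Algorithm 1 needs only an empirical maximizer, whereas Algorithm 2 needs near-optimal one-cluster policies, and we have not shown how to compute these efficiently in general. We do not know whether the additive $\sqrt{KT}$ in Theorem 2 can be removed for models with very little noise. Finally, the lower bound of Theorem 2 is proved only for finite information spaces.
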